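# From Single Columns to Distinct Combinations: The Optimal GROUP-BY Estimation Error for Every Set of Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query optimizer must estimate the number of groups of a multi-attribute GROUP-BY from structures that mostly describe one column at a time. We determine how accurately this can be done. Given the single-attribute frequencies $\mu$ and a budget $n$, we define an explicit quantity $\Phi(\mu,n)$. For $k$ attributes, a simple estimator attains Q-error $O(\sqrt{k\Phi})$ with $n$ probes of single-attribute indexes. Conversely, for **every** $\mu$, no method in which the columns exchange $n$ bits improves on $\sqrt\Phi$ by more than a factor polynomial in $k\log N$, where $N$ is the number of rows. This covers samples, arbitrary per-column sketches, learned column encodings and all adaptive combinations of them. Over the worst marginals, the optimal Q-error is $\tilde\Theta((N/n)^{(k-1)/(2k)})$, and a sample drawn before the query is known attains it. The lower bound carries moment matching from sampling to multiparty communication while keeping all marginals exactly fixed.

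## I. Introduction

Consider a query that groups a table by brand, type and size. The system may have exact frequencies, a sketch and an index for each of the three columns. It rarely has a statistic for the triple, because there are too many attribute sets to prepare for. The number of groups must therefore be inferred from single-attribute structures and a limited look at the rows.

<u>**Background:**</u> With $n$ sampled rows out of $N$ and no other information, the optimal Q-error is $\Theta(\sqrt{N/n})$ [2]. Freitag and Neumann [3] correct sample-based estimates with per-column sketches. Zhang, Yang, Wang and Sui [1] found that this correction often has no effect, and that learned estimators such as [4] lose accuracy on multiple attributes. They also proved a lower bound of order $(N/n)^{1/4}$ for two attributes, a uniform sample and known marginals, and asked whether single-attribute information can be used better. Their work leads to three questions.

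**Q1.** What accuracy can single-attribute structures guarantee for the marginals of a given table?

**Q2.** Can a precomputed sample improve on the exponent $1/2$?

**Q3.** Could a better per-column sketch or learned encoding do more?

<u>**Contributions and Findings:**</u>

**(1) We give an estimator whose guarantee can be read from the marginals.** It returns an interval for the number of groups and has Q-error $O(\sqrt{k\Phi})$ (Theorem 2).

**(2) We determine the worst-case exponent and attain it with a precomputed sample** (Theorem 3). For two attributes the error is $O((N/n)^{1/4})$.

**(3) We prove that the estimator is near-optimal for every set of marginals, among all per-column methods** (Theorems 1 and 4). The main tool is a multiparty XOR lemma in which the base of the exponential decay can be made arbitrarily small (Lemma 3).

<u>**Organization:**</u> Section II defines the problem and reviews earlier bounds, and Section III states the main theorem. Sections IV–VI answer Q1–Q3. Section VII discusses the findings, and Section VIII concludes.

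## II. Single-Attribute Information: Concepts and Estimators

### A. Problem Definition

**Definition 1 (Distinct combination estimation).** A table has $N\ge2$ rows and $k\ge2$ grouping attributes. Let $V_j$ be the set of values occurring in attribute $j$, with values of different attributes treated as different. Value $v$ occurs $N_v$ times, and $\mu=(N_v)$ is the set of *marginals*. The goal is to estimate the number $D$ of distinct combinations. The Q-error of $\hat D$ is $\max(\hat D/D,\,D/\hat D)$. We write $D_0=\max_j|V_j|$, so $D\ge D_0$.

**Definition 2 (Heavy capacity).** A value is *$\tau$-heavy* if $N_v>\tau$. Let $U(\tau)$ be the maximum, over tables with marginals $\mu$, of the number of distinct combinations consisting only of $\tau$-heavy values. Put

$$\Phi(\mu,n)=\min_{\tau\ge0}\Big\{1+\frac{\tau}{n}+\frac{U(\tau)}{D_0}\Big\}.\tag{1}$$

For example, take two attributes, each with $\sqrt N$ values of frequency $\sqrt N$. Then $U(\tau)=N$ for $\tau<\sqrt N$ and $U(\tau)=0$ otherwise. Hence $\Phi=1+\sqrt N/n$ for $n\ge1$.

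### B. Taxonomy of Estimators

All estimators below know $\mu$ at no cost.

<u>**Index-based Estimators:**</u> A *probe* names one value $v$ and returns an independent, uniformly random row containing it.

<u>**Column Protocols:**</u> There are $k$ parties with shared randomness, and party $j$ holds all of column $j$ in row order. The parties write at most $n$ bits on a common board, in any number of rounds. The board and the shared randomness determine the next speaker and the final estimate. Computation is unrestricted.

Let $Q(\mu,n)$ be the least Q-error that an $n$-bit column protocol achieves with probability at least $2/3$ on every table with marginals $\mu$.

A sketch or learned encoding of one column is a single message. A sampled row or a probe costs at most $(k+1)\lceil\log_2N\rceil$ bits: one party announces a row number and every party announces its entry. Column protocols therefore include all estimators evaluated in [1]. They do not include a sketch built jointly on a prespecified attribute set.

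### C. Limitations of Existing Bounds

**Restriction to Samples.** The lower bound of [1] concerns one family of marginals and uniform samples. The moment-matching bounds for support size [7], [8] also concern samples, and they do not fix marginals. None of them limits what a full pass over each column can provide.

**Different Communication Regimes.** For $k=2$, $D$ is the number of nonzero entries of a matrix product. Woodruff and Zhang [5] give $(1+\varepsilon)$-approximations of this number with communication near-linear in the matrix dimension. Cormode, Dickens and Woodruff [6] prove worst-case space bounds for synopses that answer all column subsets. Neither work gives the trade-off between budget and error for prescribed marginals.

## III. Setup and Main Theorem

<u>**Conventions.**</u> Let $b=\lceil\log_2N\rceil$ and $\lambda=C_0kb$, where $C_0$ is a sufficiently large absolute integer. The notation $\tilde\Theta$ hides fixed powers of $\lambda$. We write $x_+=\max(x,0)$. If $X$ is a sum of independent variables in $[0,B]$, the Chernoff bound gives

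$$\Pr[X\ge x]\le2^{-x/B}\qquad\text{whenever }x\ge6\,\mathbb EX.\tag{2}$$

<u>**Main Result.**</u>

**Theorem 1.** *For every set of marginals $\mu$ and every integer $n\ge1$,*

$$\lambda^{-34}\sqrt{\Phi(\mu,n)}\ \le\ Q(\mu,n)\ \le\ \lambda\sqrt{\Phi(\mu,n)}.$$

*The upper bound is attained by an index-based estimator.*

The upper bound is proved in Section IV and the lower bound in Section VI. Table I compares the results with earlier ones.

**Table I. Q-error with a budget of $n$ rows, probes or bits.**

| Access | Worst case | Given marginals $\mu$ |
|---|---|---|
| Uniform sample, no marginals [2] | $\Theta((N/n)^{1/2})$ | – |
| Uniform sample and marginals, $k=2$ [1] | $\Omega((N/n)^{1/4})$ | – |
| Precomputed sample, $n$ rows per attribute (Theorem 3) | $O(k(N/n)^{(k-1)/(2k)})$ | – |
| Index probes (Theorem 2) | $O(\sqrt k\,(N/n)^{(k-1)/(2k)})$ | $O(\sqrt{k\Phi})$ |
| Best column protocol (Theorem 1) | $\tilde\Theta((N/n)^{(k-1)/(2k)})$ | $\tilde\Theta(\sqrt\Phi)$ |

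<u>**Origin of the Tools.**</u> The estimator uses the stopping rule of Dagum et al. [16]. The precomputed sample is a two-level sample in the style of Gibbons [17] and Chen and Yi [18].

The communication problem of Section VI is a multiparty form of Gap-$\ell_\infty$, and Step 1 of Lemma 2 is the information argument of Bar-Yossef et al. [12]. Our "systems" are a form of the relaxed partitions of Kerenidis et al. [13]. Bounding them through inputs with many planted entries is an idea of Klauck [9]. The hard tables use moment matching [7], [8], a polynomial supported on squares as in Špalek [14], and routing through a random intermediate point [15].

Existing direct product and XOR theorems [9]–[11] concern two parties. We know of none that gives the small base required here.

## IV. What Can Single-Attribute Indexes Guarantee?

The estimator bounds the combinations of heavy values from the marginals and measures the others by probing.

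### A. How Many Heavy Combinations Can There Be?

For an integer $u\ge0$, let $h_j(u)$ be the least number of $\tau$-heavy values that must be removed from $V_j$ so that the remaining heavy values have total frequency at most $u$. Define

$$\hat U(\tau)=\min_{u\ge0}\Big\{ku+\prod_jh_j(u)\Big\}.$$

This quantity is computable from the sorted frequencies in time polynomial in $N$ and $k$.

**Lemma 1.** $U(\tau)\le\hat U(\tau)\le2(k+1)U(\tau)$.

*Proof.* A heavy combination either consists of removed values or occurs in one of at most $ku$ rows. This gives the first inequality.

For the second we use the following fact.

(∗) *Suppose $\prod_jh_j\ge u\ge1$, and each column $j$ has $u$ heavy entries among which no value occurs more than $\lceil u/h_j\rceil$ times. Then $U(\tau)\ge u/2$.*

The case $u=1$ is immediate. Otherwise, place these entries in $u$ rows, using an independent random order for each column. Two given rows agree in column $j$ with probability at most $(\lceil u/h_j\rceil-1)/(u-1)\le1/h_j$. The expected number of equal pairs of rows is thus at most $(u-1)/2$. Some arrangement has at least $u/2$ distinct rows, which proves (∗).

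Now let $u$ be least with $\prod_jh_j(u)\le u$. Then $\hat U(\tau)\le(k+1)u$, so we may assume $u\ge1$. Put $h_j=h_j(u-1)$, so that $\prod_jh_j\ge u$.

If the $h_j$-th most frequent heavy value of column $j$ has frequency at least $\lceil u/h_j\rceil$, the top $h_j$ values supply the entries required in (∗). Otherwise the heavy values from rank $h_j$ onward supply them, since their total frequency is at least $u$. Hence $U(\tau)\ge u/2$. ∎

### B. The Estimator

Fix a real budget $n>0$. Among $0$ and the frequencies $N_v$, choose $\tau$ to minimize $13kR+\hat U(\tau)/D_0$, where $R=1+164\tau/n$.

Call $v$ *medium* if $R\le N_v\le\tau$. Let $M$ be the total frequency of the medium values of all attributes, and put $B=2M/R$. A *trial* has three steps.

1. Choose a medium value $v$ with probability $N_v/M$. Probe it and call the resulting combination $c$.
2. Probe $v$ until $c$ appears again or $s_v=\lceil N_v/R\rceil$ further probes have been made. Let $J$ be the number of these further probes.
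3. Record $Z=MJ/N_v$.

Run independent trials until the recorded numbers sum to at least $40B$. If this takes $t$ trials, set $\hat S=40B/t$. If there is no medium value, set $\hat S=0$. Output $\hat D=\sqrt{D^-D^+}$, where

$$D^-=\max\{D_0,\ \hat S/(2k)\},\qquad D^+=13kR\,D^-+\hat U(\tau).$$

**Theorem 2.** *The estimator makes at most $n$ probes, and $D^+/D^-=O(k\,\Phi(\mu,n))$. With probability at least $0.9$ we have $D^-\le D\le D^+$, so the Q-error is $O(\sqrt{k\Phi(\mu,n)})$.*

*Proof.* Since $s_v\le2N_v/R$, we have $0\le Z\le B$. The recorded numbers therefore sum to at most $41B$. A trial uses $1+J\le2J\le2\tau Z/M$ probes, so the total is at most $164\tau/R\le n$.

The minimum in (1) is attained at $0$ or at a frequency. The bound on $D^+/D^-$ thus follows from Lemma 1.

Let $m_c$ be the multiplicity of $c$. Given $v$ and $c$, the variable $J$ is geometric with parameter $m_c/N_v$, truncated at $s_v$. Consequently

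$$S:=\mathbb EZ=\sum_{v\text{ medium}}\ \sum_{c\ni v}\big[1-(1-m_c/N_v)^{s_v}\big],$$

where $c$ ranges over the combinations in the table. Each bracket lies between $1-e^{-1/R}\ge1/(2R)$ and $1$.

Every combination contains a value of frequency below $R$, contains a medium value, or consists of heavy values. Therefore

$$S/k\ \le\ D\ \le\ kRD_0+2RS+U(\tau).\tag{3}$$

If there is no medium value, (3) holds with $S=0$ and we are done. Otherwise put $t_0=40B/S\ge40$, and note that $\operatorname{Var}Z\le BS$. Chebyshev's inequality gives two estimates.

- The sum of $\lfloor t_0/2\rfloor$ trials has mean at most $20B$, and reaches $40B$ with probability at most $1/20$.
- The sum of $\lceil2t_0\rceil$ trials has mean at least $80B$, and stays below $40B$ with probability at most $1/20$.

Thus $S/3\le\hat S\le2S$ with probability at least $0.9$. Together with (3), this gives $D^-\le D\le D^+$. ∎

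For the upper bound in Theorem 1, run the estimator with budget $n/((k+1)b)$. By (1), this increases $\Phi$ by a factor of at most $(k+1)b$.

**O1: Using the marginals to choose the rows can reduce the error polynomially.** Take the example after Definition 2 with $n=\lfloor N^{1/4}/10\rfloor$. Compare the Cartesian table, where $D=N$, with the table of a random bijection between the values, where $D=\sqrt N$. Order the rows at random. In both cases a uniform sample repeats no value with probability at least $0.99$, and conditioned on this the two samples have the same law. Uniform sampling with known marginals therefore has Q-error at least $N^{1/4}$. Theorem 2 gives $O(N^{1/8})$ from the same number of rows.

## V. Can a Precomputed Sample Improve the Exponent?

Let $1\le n\le N$, and put

$$\rho=N/n,\qquad h=\rho^{1/k},\qquad g=\rho/h=(N/n)^{1-1/k}.$$

Build one sample for each column of the table as follows. Select each value of the column independently with probability $q=\min\{1,80/h\}$. Then store each row that has a selected value independently with probability $p=1/(q\rho)$. Each sample has expected size $n$. The construction depends on $k$, but not on which $k$ attributes will be queried.

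Given a query, count the distinct combinations in each of its $k$ samples. Let $Y$ be the sum of these counts divided by $q$, and put $D^-=\max\{D_0,\,Y/(10k)\}$.

**Theorem 3.**

*(a) Over all marginals with $N$ rows and $k$ attributes, $g/8\le\max_\mu\Phi(\mu,n)\le3g$.*

*(b) With probability at least $0.8$, $D^-\le D\le3200k^2g\,D^-$. The geometric mean of these bounds has Q-error $O(k\sqrt g)$.*

*Proof.* (a) For $\tau=N/h$, each attribute has at most $\min\{h,D_0\}$ heavy values. So $U(\tau)\le h^{k-1}D_0=gD_0$, and $\Phi\le3g$.

For the other direction, give each attribute $\lceil h\rceil\le2h$ values with frequencies as equal as possible. If $\tau\ge N/(4h)$, then $\tau/n\ge g/4$. Otherwise all values are heavy, and (∗) with $u=\lfloor\rho\rfloor$ gives $U(\tau)/D_0\ge g/8$.

(b) A combination enters a sample only if its value in that column is selected. Hence $\mathbb EY\le kD$, and $D^-\le D$ with probability at least $0.9$.

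For the upper bound we may assume $D>160kgD_0$. Since $D\le D_0^k$, this forces $D_0>h$, and so $D>160k\rho$.

Let $D_v$ count the combinations containing $v$. In each attribute, mark the $\lfloor h\rfloor$ values with the largest $D_v$, or all values if there are fewer. At most $\rho$ combinations consist of marked values. So in some attribute $j$, at least $D/(2k)$ combinations have an unmarked value.

Let $w$ be the largest $D_v$ among the unmarked values of attribute $j$. For each $v\in V_j$, fix $\min\{D_v,w\}$ rows that contain $v$ and have distinct combinations. The total number $F$ of fixed rows satisfies

$$F\ge hw,\qquad F\ge D/(2k)\ge80\rho.$$

Let $Y'\le Y$ be $1/q$ times the number of fixed rows in sample $j$. Different values contribute independently, so

$$\mathbb EY'=pF,\qquad\operatorname{Var}Y'\le pF/q+(1/q-1)p^2wF.$$

Since $1/q-1\le h/80$, Chebyshev's inequality gives

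$$\Pr[Y'<pF/2]\le\frac{4\rho}{F}+\frac{hw}{20F}\le0.1.$$

Outside this event, $Y\ge pD/(4k)\ge D/(320kg)$. ∎

**O2: The rate $(N/n)^{1/4}$ of [1] is attainable once the sample is organized by column.** By Theorem 1 and part (a), no column protocol has a better exponent. There is no conflict with [2], because building the sample reads the whole column.

## VI. Can Any Per-Column Method Do Better?

The lower bound holds at every scale $a$ of the distinct count.

**Theorem 4.** *Let $n\ge1$, $a\ge D_0$ and $R\ge\lambda^{11}$ be integers with $U(\lambda^{56}nR)\ge aR$. Then no $n$-bit column protocol distinguishes $D\le2\lambda^2a$ from $D\ge aR/(2\lambda^8)$ with probability at least $2/3$ on all tables with marginals $\mu$.*

We will insert candidate combinations, with random multiplicities, into a table that has few groups. Subsections A and B bound the high-order differences of a protocol's acceptance probability. Subsection C shows how the parties can insert a combination without changing any marginal. Subsection D constructs two laws of multiplicities that only high-order differences can tell apart, and Subsection E combines these parts.

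### A. What Does a Protocol Learn About One Entry?

Let $\Omega=\{0,\dots,\ell\}^k$. The *staircase* $z^0,\dots,z^{k\ell}$ runs from $z^0=0$ to $(\ell,\dots,\ell)$, raising the coordinates by one in cyclic order. It contains every diagonal point, and the coordinates of each of its points differ by at most one. In an input $x\in\Omega^m$, party $j$ sees coordinate $j$ of every entry.

A *product function* is a product of $k$ nonnegative functions, one of each party's view. A *system of cost $t\ge0$* is a finite family $(P_r)$ of product functions such that

$$\sum_rP_r(x)\le1\ \text{ for all }x,\qquad\sum_r\max_xP_r(x)\le2^t.\tag{4}$$

The indicators of the transcripts of a deterministic $t$-bit protocol form such a system.

Fix $W\ge k^2$ and $m\ge2W$. A random *restriction* $\sigma$ consists of a uniformly random ordered list of $W$ distinct *planted* positions, and an independent uniform step $s\in[k\ell]$ for every other position. A position with step $s$ is filled with $z^{s-1}$ or $z^s$ by a fair coin.

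For $y\in\Omega^W$, let $P_r^\sigma(y)$ be the mean of $P_r$ over the coins when $y$ is placed at the planted positions. Each coin affects only one party, so $P_r^\sigma$ is a product function. We suppress $r$ and $\sigma$, and write $\|f\|=\mathbb E_\sigma\sum_r|f_r^\sigma|$. By (4), $\|P(y)\|\le1$.

**Lemma 2.** *For every system of cost $t$ and every $e\in\Omega$,*

$$\|P(e,0,\dots,0)-P(0,\dots,0)\|\le\frac{k^2}{W}+48W^2\sqrt{\frac{k^3\ell^3(t+1)}{m}}.$$

*Proof.* Put $\delta=4\sqrt{k\ell(t+1)/m}$ and $\eta=2Wk\ell\delta$.

**Step 1: one step on the staircase changes little.** Suppose $y$ and $y'$ differ in only one entry, where they equal $z^{s-1}$ and $z^s$. We claim that

$$\|P(y)-P(y')\|\le\delta.\tag{5}$$

Fix the other $W-1$ planted positions and their entries. Give each of the remaining $m'\ge m/2$ positions a random step and a coin. Let $\Pi$ equal $r$ with probability $P_r(x)$, and a failure symbol otherwise.

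Compare the conditional law of $\Pi$ with the law proportional to $\max_x\Pr[\Pi=\cdot\mid x]$. This gives

$$I(\text{coins};\Pi\mid\text{steps})\le\log_2(2^t+1)\le t+1.$$

The coins are independent, so their individual mutual informations with $\Pi$ also sum to at most $t+1$. Choose a uniform position among the $m'$ and condition on its step being $s$, an event of probability $1/(k\ell)$. The mean information about its coin is then at most $k\ell(t+1)/m'$.

This position and the other steps are distributed as in $\sigma$. By Pinsker's inequality, a fair coin with conditional output laws $\pi_0,\pi_1$ has information at least $\|\pi_0-\pi_1\|_1^2/8$. Jensen's inequality now gives (5).

**Step 2: leaving the staircase loses little.** Suppose $y'$ is obtained from $y$ by arbitrarily changing entries that, in $y$, lie on the staircase. We claim that

$$\|(P(y)-P(y'))_+\|\le\eta.\tag{6}$$

Let $f$ be a product function on $\Omega$, and put $V=\sum_i|f(z^i)-f(z^{i-1})|$. We first show that $f(z)\ge f(z^s)-2V$ for all $z$ and $s$.

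This is trivial if $f(z^s)\le2V$. Otherwise $f>f(z^s)/2$ on the whole staircase. By the product form, $f(z)/f(z^s)$ is a product of ratios $(f(z^i)/f(z^{i-1}))^{\pm1}$, with each $i$ used at most once. Each ratio is positive and at least $1-2|f(z^i)-f(z^{i-1})|/f(z^s)$. Their product is therefore at least $1-2V/f(z^s)$, as required.

Now change the entries of $y$ one at a time. For each change, (5) gives $\|V\|\le k\ell\delta$. Summing over at most $W$ changes proves (6).

**Step 3: few positions can gain.** Let $p_0=P(0,\dots,0)$. Let $p_i$ be the value of $P$ with $e$ at planted position $i$ and $0$ at the others. Let $\bar p$ be the $k^2$-th largest of $p_1,\dots,p_W$.

Index the parties by $\mathbb Z_k$, and give each $i\in[W]$ an independent uniform label $\gamma(i)\in\mathbb Z_k$. For $d\in\mathbb Z_k$ define two elements of $\Omega^W$.

- In $x^d$, entry $i$ is the diagonal point whose coordinates all equal $e_{\gamma(i)+d}$.
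- In $y^d$, party $j$ has the same view as in $x^{j-d}$.

Then $y^d$ has entry $e$ at every position with label $d$. Each party has the same $k$ views in both families, so $\prod_dP(y^d)=\prod_dP(x^d)$. In particular,

$$\min_dP(y^d)\le\max_dP(x^d).$$

For fixed $r$ and $\sigma$, the $k^2$ positions with the largest $p_i$ receive all $k$ labels with probability at least $1-k\exp(-k)\ge1/2$. When they do,

$$(\bar p-p_0)_+\le\sum_i\big(p_i-P(y^{\gamma(i)})\big)_++\sum_d\big(P(x^d)-p_0\big)_+.$$

For every labelling, each term on the right has norm at most $\eta$ by (6). Averaging over the labels gives $\|(\bar p-p_0)_+\|\le2(W+k)\eta$.

Applying (6) with $y'=(e,\dots,e)$ also gives $\|\max_ip_i\|\le1+W\eta$. Moreover,

$$\sum_i(p_i-p_0)_+\le k^2\max_ip_i+W(\bar p-p_0)_+.$$

The planted positions are exchangeable, so all terms on the left have the same norm. Finally, $\|(p_0-p_1)_+\|\le\eta$ by (6). Altogether,

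$$\|p_1-p_0\|\le\frac{k^2}W+k^2\eta+2(W+k)\eta+\eta\le\frac{k^2}W+6W\eta.\qquad∎$$

### B. What Does It Learn About Many Entries at Once?

Fix $e\in\Omega$. An input in $\Omega^m$ has *type 0* if all its entries lie on the staircase. It has *type 1* if one entry is $e$ and the others lie on the staircase.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $n,L\ge1$, $0<\varepsilon<1$ and*

$$m\ge C_1k^{17}\ell^3\varepsilon^{-6}\big(n+L\log_2(2k/\varepsilon)\big).$$

*There are random inputs $X^0,X^1$ of types 0 and 1 such that the acceptance probability $F$ of every $n$-bit protocol on $(\Omega^m)^L$ satisfies*

$$\Big|\sum_{\beta\in\{0,1\}^L}(-1)^{|\beta|}\,\mathbb EF(X_1^{\beta_1},\dots,X_L^{\beta_L})\Big|\le\varepsilon^L,$$

*where the $L$ arguments are independent.*

*Proof.* Take $W=\lceil4k^3/\varepsilon\rceil$. For large $C_1$, the bound of Lemma 2 is at most $\varepsilon/(2k)$ whenever $t\le n+L\log_2(2k/\varepsilon)$.

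To generate $X^0$ or $X^1$, draw a restriction and its coins, and plant $(0,\dots,0)$ or $(e,0,\dots,0)$, respectively.

Say that a function has *cost $t$* if it equals $\sum_rs_rP_r$ for a system of cost $t$ and numbers $|s_r|\le1$. By averaging over the shared randomness, it suffices to treat functions $F$ of cost $n$.

Let $F(x,x')$ have cost $t$ in the range above, where $x$ is the first block and $x'$ denotes the remaining blocks. We show that

$$F'(x')=\varepsilon^{-1}\big(\mathbb EF(X^1,x')-\mathbb EF(X^0,x')\big)$$

has cost $t+\log_2(2k/\varepsilon)$.

Write $P_r^\sigma(z,x')$ for the restricted function with $(z,0,\dots,0)$ planted in the first block. Let $e^{(j)}$ agree with $e$ in its first $j$ coordinates and be zero in the rest. Then

$$P_r^\sigma(e,x')-P_r^\sigma(0,x')=\sum_{j=1}^k\big[P_r^\sigma(e^{(j)},x')-P_r^\sigma(e^{(j-1)},x')\big].$$

As a function of $x'$, the $j$-th bracket factors over the parties, and only the factor of party $j$ can be negative. Its positive and negative parts are therefore product functions. Multiply all these parts by $\Pr[\sigma]/\varepsilon$. Then $F'$ is a combination of the resulting functions with coefficients $\pm s_r$.

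We check (4). For fixed $x'$, the functions $P_r(\cdot,x')$ form a system of cost $t$. Lemma 2, applied to $e^{(j)}$ and to $e^{(j-1)}$, bounds the norm of each bracket by $\varepsilon/k$. So the new functions sum to at most $1$ at $x'$. Their maxima sum to at most $2k\cdot2^t/\varepsilon$. This proves the claimed cost.

Apply this step $L$ times. The result is a constant, and by (4) its absolute value is at most $1$. Up to sign, it equals $\varepsilon^{-L}$ times the sum in the lemma. ∎

### C. How Can Rows Be Inserted Under Fixed Marginals?

From now on assume the hypotheses of Theorem 4, and set $\tau=\lambda^{56}nR$. Choose a set $E$ of $aR$ distinct $\tau$-heavy combinations that occur together in some table with marginals $\mu$. Each value $v$ belongs to at most $N_v$ members of $E$, and $N\ge aR\ge\lambda^{11}D_0$.

<u>**The base table.**</u> Put

$$K=2k\lambda^2,\qquad G=Kb(k+1)\le\lambda^4,\qquad H=\lfloor N/(2G)\rfloor.$$

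Choose integers $H_v$ with $\lfloor N_v/(2G)\rfloor\le H_v\le\lfloor N_v/G\rfloor$ and $\sum_{v\in V_j}H_v=H$ for each $j$. This is possible because the lower limits sum to at most $H$, while the upper limits sum to at least $N/G-D_0\ge H$. Every heavy value has $H_v\ge N_v/(4\lambda^4)$.

Let $\varphi_j:\mathbb Z_H\to V_j$ assign an interval of $H_v$ points to each $v\in V_j$. For $u\in\mathbb Z_H$ and $0\le i<b$, the *arc* $(u,i)$ is the following sequence of $k+1$ rows:

$$\big(\varphi_1(u+2^i),\dots,\varphi_r(u+2^i),\ \varphi_{r+1}(u),\dots,\varphi_k(u)\big),\qquad r=0,\dots,k.$$

Take $K$ copies of every arc. They use each value $v$ exactly $GH_v\le N_v$ times. Sort the unused entries of each column and align them into further rows. The resulting *base table* has marginals $\mu$.

For fixed $i$ and $r$, the displayed row changes at most $kD_0$ times as $u$ goes around $\mathbb Z_H$. The sorted part has at most $kD_0$ distinct rows. So the base table has at most $(b(k+1)+1)kD_0\le\lambda^2D_0$ combinations.

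<u>**Routes.**</u> A random *route* for $c=(v_1,\dots,v_k)\in E$ is built as follows. Independently and uniformly choose $u_j\in\varphi_j^{-1}(v_j)$ for each $j$, and a hub $u_0\in\mathbb Z_H$. Let $o_j\in\{1,\dots,H\}$ satisfy $u_j+o_j\equiv u_0$.

*Leg $j$* leads from $u_j$ to the hub. It consists of the arcs $(u_j+(o_j\bmod2^i),\,i)$, where $i$ runs through the nonzero binary digits of $o_j$ in increasing order. The route lists, for $j=1,\dots,k$, the rows of leg $j$ backward and then forward.

A route has at most $\ell_0=2kb(k+1)$ rows, and consecutive rows differ in at most one attribute. The first row of the forward leg $j$ has the value $v_j$ in attribute $j$. Call its index the $j$-th *mark*.

A collection of routes *overflows* if it uses some arc more than $K$ times. If it does not overflow, its routes can be assigned disjoint sets of rows of the base table.

**Lemma 4.** *Draw $w_c$ routes for each $c\in E$, all independently, where $\sum_{c\ni v}w_c\le H_v$ for every $v$. They overflow with probability at most $\xi=N2^{-\lambda^2}$.*

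*Proof.* For each $j$ and each point of $\mathbb Z_H$, the expected number of routes whose $u_j$ is that point is at most $1$. The offset $o_j$ is uniform and independent of $u_j$. Given the offset, at most one value of $u_j$ makes leg $j$ use a given arc. So the expected number of routes that use this arc is at most $k$.

By (2), the probability that $\lambda^2$ or more routes use the arc is at most $2^{-\lambda^2}$. Each route uses it at most $2k$ times. A union bound over the $Hb\le N$ arcs completes the proof. ∎

<u>**Rotations.**</u> Let a route have rows $c_0,c_1,\dots$. To *rotate it at* $(i_1,\dots,i_k)$, each party $j$ moves its entry in row $i_j$ to row $0$, and shifts its entries in rows $0,\dots,i_j-1$ down by one. This needs no communication and preserves the marginals.

**Lemma 5.** *If the indices $i_j$ differ by at most one, the rotation preserves the multiset of rows. If they are the marks, the new row $0$ is $c$, and every other new row is a combination of the base table.*

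*Proof.* For $s\ge1$, each entry of the new row $s$ comes from $c_{s-1}$ or $c_s$. These two rows differ in at most one attribute, so the new row equals one of them. The second claim follows from this and the definition of the marks.

For the first claim, let all indices lie in $\{i-1,i\}$. Rows $1,\dots,i-1$ become $c_0,\dots,c_{i-2}$, and the rows after $i$ do not change. In each attribute, rows $0$ and $i$ hold the entries of $c_{i-1}$ and $c_i$ in some order. They therefore equal $c_{i-1}$ and $c_i$ in some order. ∎

For nonnegative integers $w=(w_c)_{c\in E}$, define a random table $T(w)$ as follows. Start from the base table and draw $w_c$ routes for each $c$. Unless they overflow, rotate every route at its marks. Then shuffle the rows uniformly.

The table $T(w)$ has marginals $\mu$. By Lemma 5,

$$D\le\lambda^2D_0+|\operatorname{supp}w|\ \text{ always},\qquad D\ge|\operatorname{supp}w|\ \text{ if there is no overflow}.\tag{7}$$

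### D. Which Multiplicities Are Hard to Tell Apart?

We identify a polynomial with its sequence of coefficients, and write $\|\cdot\|_1$ for the sum of their absolute values. Let $\omega(x)=(x+\dots+x^R)/R$.

**Lemma 6.** *There are probability distributions $\pi^0,\pi^1$ on $\{0,\dots,2\lambda^2R\}$, with means at most $9\lambda^3$, such that $\pi^1(0)=0$, $\pi^0(0)\ge1-4\lambda/R$, and*

$$\sum_s\big(\pi^0(s)-\pi^1(s)\big)x^s=\kappa(x)\,(1-\omega(x))^\lambda.\tag{8}$$

*Here $\kappa$ is a polynomial with $\deg\kappa\le\lambda^2R$ and $\|\kappa\|_1\le(4\lambda+2)\lambda^{2\lambda}$.*

*Proof.* Define

$$\psi(y)=\binom{2\lambda}{\lambda}^{-1}\sum_{i=-\lambda}^{\lambda}(-1)^i\binom{2\lambda}{\lambda+i}y^{i^2}.$$

Its constant term is $1$, and its other coefficients have absolute sum at most $2\lambda$. For $r<\lambda$, the derivative $\psi^{(r)}(1)$ is a multiple of the $2\lambda$-th finite difference of a polynomial of degree $2r$, so it vanishes. Thus $\psi=(1-y)^\lambda\chi$ with $\deg\chi=\lambda^2-\lambda$.

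Dividing by $1-y$ replaces coefficients by partial sums, which multiplies the norm by at most $\lambda^2$. Hence $\|\chi\|_1\le(2\lambda+1)\lambda^{2\lambda}$.

Put $\nu(x)=(1-x)\psi(\omega(x))$. Since $\|(1-x)\omega\|_1=2/R$ and $\|\omega\|_1=1$, we have

$$\nu=1-x+\nu',\qquad\|\nu'\|_1\le4\lambda/R,$$

where $\nu'$ has no constant term and has degree at most $2\lambda^2R$.

The coefficients of $\nu$ sum to zero. Their positive and negative parts therefore have a common mass $Z\ge1$. Divide these parts by $Z$ to obtain $\pi^0$ and $\pi^1$, and take $\kappa=(1-x)\chi(\omega(x))/Z$.

The constant term of $\nu$ is positive, so $\pi^1(0)=0$. Its positive mass away from $0$ is at most $\|\nu'\|_1$, which gives the bound on $\pi^0(0)$. Both means are at most $1+2\lambda^2R\cdot4\lambda/R\le9\lambda^3$. ∎

### E. Proof of the Lower Bound

*Proof of Theorem 4.* For $\theta\in\{0,1\}$, let $w^\theta$ have independent coordinates. Each is drawn from $\pi^\theta$ with probability $\lambda^{-8}$, and is $0$ otherwise.

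Call $w$ *light* if $\sum_{c\ni v}w_c\le N_v/(8\lambda^4)$ for every $v$. Suppose the coordinates of $w$ are independent, and each follows one of the two laws or is zero. For heavy $v$, the sum has mean at most $9N_v/\lambda^5$, and its terms are at most $2\lambda^2R$. For other $v$ it is zero. Since $\tau\ge16\lambda^8R$, inequality (2) gives

$$\Pr[w\text{ is not light}]\le kN2^{-\lambda^2}.\tag{9}$$

**The distinct counts differ.** The expected size of $\operatorname{supp}w^0$ is at most $4a/\lambda^7$. By Markov's inequality and (7), $T(w^0)$ has $D\le2\lambda^2a$ with probability at least $0.9$.

The size of $\operatorname{supp}w^1$ is binomial with mean $aR/\lambda^8\ge\lambda^3$. By Chebyshev's inequality, (9), Lemma 4 and (7), $T(w^1)$ has $D\ge aR/(2\lambda^8)$ with probability at least $0.9$.

A successful protocol would therefore accept these two random tables with probabilities that differ by at least $0.2$.

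**One coordinate has almost no effect.** Fix an $n$-bit protocol, a combination $c\in E$, and light weights on $E\setminus\{c\}$. Let $A(s)$ be the acceptance probability on $T(w)$ when $w_c=s$. We claim that for $0\le s\le\lambda^2R$ and $r_1,\dots,r_\lambda\in[R]$,

$$\Big|\sum_{\beta\in\{0,1\}^\lambda}(-1)^{|\beta|}A\Big(s+\sum_i\beta_ir_i\Big)\Big|\le\lambda^{-3\lambda}+2^\lambda\xi.\tag{10}$$

We apply Lemma 3 with

$$\ell=k\ell_0\le\lambda^3,\quad e=(\ell_0,2\ell_0,\dots,k\ell_0),\quad L=\lambda,\quad\varepsilon=\lambda^{-3},\quad m=\lambda^{47}n.$$

These parameters satisfy its hypothesis. For every possible route, fix a map $\iota$ from $\{0,\dots,\ell\}$ to its row indices such that $|\iota(i)-\iota(i-1)|\le1$ and $\iota(j\ell_0)$ is the $j$-th mark. Such a map exists because the route has at most $\ell_0$ rows.

On an input in $(\Omega^m)^\lambda$, the parties build a table from the base table and shared randomness.

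1. They draw the routes for the fixed weights, and $s$ routes for $c$.
2. For each of the $m$ positions of each block $i$, they draw $r_i$ further routes for $c$.
3. If all these routes together overflow, they reject. Otherwise they rotate the routes of step 1 at their marks.
4. If a position holds $z\in\Omega$, they rotate each of its routes at $(\iota(z_1),\dots,\iota(z_k))$. Party $j$ needs only $z_j$ for this.
5. They shuffle the rows and run the given protocol.

This is an $n$-bit protocol, and every table that it builds has marginals $\mu$. The number of routes for $c$ is at most $\lambda^2R+\lambda mR\le\tau/(8\lambda^4)$. The other weights are light, so Lemma 4 bounds the probability of overflow by $\xi$.

Suppose that block $i$ has type $\beta_i$ for each $i$. By Lemma 5, a position on the staircase leaves the multiset of rows unchanged. A position holding $e$ rotates its $r_i$ routes at their marks. Except on overflow, the table can thus be coupled to equal $T(w)$ with $w_c=s+\sum_i\beta_ir_i$.

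So the acceptance probability is within $\xi$ of $A(s+\sum_i\beta_ir_i)$. Lemma 3 now gives (10).

For independent uniform $r_i\in[R]$, we have $(1-\omega(x))^\lambda=\mathbb E\prod_i(1-x^{r_i})$. Apply the linear map $x^s\mapsto A(s)$ to (8), and use (10):

$$\big|\mathbb E_{\pi^0}A-\mathbb E_{\pi^1}A\big|\le(4\lambda+2)\lambda^{2\lambda}\big(\lambda^{-3\lambda}+2^\lambda\xi\big)\le2^{-\lambda}.\tag{11}$$

**All coordinates together have little effect.** Pass from $w^0$ to $w^1$ by changing the law of one coordinate at a time. There are at most $N$ steps. At each step, condition on the other coordinates. Use (11) if they are light, and bound the remaining probability by (9).

The acceptance probability changes in total by at most

$$N\big(2^{-\lambda}+kN2^{-\lambda^2}\big)<0.01.$$

This is less than $0.2$, so no protocol succeeds. ∎

*Proof of the lower bound in Theorem 1.* Write $\Phi=\Phi(\mu,n)$, and put $R=\lfloor\Phi/(3\lambda^{56})\rfloor$. If $R<\lambda^{11}$, then $\Phi\le\lambda^{68}$ and the bound follows from $Q\ge1$.

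Otherwise, (1) at $\tau=\lambda^{56}nR$ gives

$$U(\tau)/D_0\ge\Phi-1-\Phi/3\ge R.$$

So Theorem 4 applies with $a=D_0$. A protocol whose squared Q-error is below $R/(4\lambda^{10})$ would distinguish the two cases of that theorem. Hence

$$Q(\mu,n)^2\ge\frac{R}{4\lambda^{10}}\ge\frac{\Phi}{24\lambda^{66}}\ge\frac{\Phi}{\lambda^{68}}.\qquad∎$$

**O3: Given marginals and single-attribute indexes, further per-column information gains at most a factor polynomial in $k\log N$.** The parties in Theorem 4 see their entire columns and may compute anything from them. The conclusion therefore also applies to sketches and encoders that have not yet been designed.

## VII. Discussion

<u>**Main Findings.**</u>

- **On Q1:** The attainable error is governed by the single quantity $\Phi(\mu,n)$. Lemma 1 approximates it within a factor $O(k)$ before any row is read. The marginals can yield a polynomial gain when they guide the choice of rows (**O1**).
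- **On Q2:** A precomputed sample lowers the exponent from $1/2$ to $(k-1)/(2k)$. This is optimal among column protocols (**O2**).
- **On Q3:** For every set of marginals, index probing is optimal among column protocols up to fixed powers of $k\log N$ (**O3**).

The guarantees are worst-case over the tables that have the given marginals. A learned model can still do better on a restricted population of tables. We have not optimized the exponent $34$, and the lower bound should be read as an asymptotic statement.

<u>**Research Opportunities.**</u>

- **Estimation Without Interaction:** The estimator of Theorem 2 is adaptive, and the sample of Theorem 3 is proved optimal only over the worst marginals. We do not determine the optimum for each $\mu$ when every column sends one independently computed sketch.
- **Filters and Joins:** Our results concern unfiltered queries on one table. It remains open what replaces $\Phi$ when a predicate or a join changes the marginals.

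## VIII. Conclusion

We determined, for every set of marginals and up to fixed powers of $k\log N$, how accurately per-column methods can estimate the number of groups of a multi-attribute GROUP-BY. A short probing procedure attains the optimum, and a precomputed sample attains its worst-case value. A substantially stronger guarantee requires statistics computed jointly over several columns, or assumptions about the data beyond its marginals.
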